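# Quantum algorithms for cluster assignment up to symmetry in exponentially less memory

Claude

*Autonomous unpublished manuscript*

*Abstract:* Signals and images are usually compared only after they have been aligned, for example by a shift. This paper bounds the memory needed to compare a vector in this way with the mean of a stream of vectors. For any finite group $G$ of orthogonal transformations of $\mathbb R^N$, a quantum computer that reads the data once can estimate the aligned Euclidean distance to within a factor $1+\epsilon$. Its memory is polylogarithmic in $N$, $|G|$ and the amount of data, and it uses no quantum random access memory. Let $D$ be the total dimension of the distinct irreducible representations that occur. A classical computer needs $\Omega(\sqrt D)$ bits even for an estimate within a factor ${\rm poly}(N)$, and about $D$ bits suffice. For cyclic shifts the classical cost is $\tilde\Theta(\sqrt N)$. The exponential gap is unconditional.

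&nbsp;

A basic step in machine learning is to assign a vector to the cluster whose mean is nearest. Lloyd, Mohseni and Rebentrost [1] proposed to do this with quantum states of logarithmically many qubits. They extended the idea to post-processed vectors and nonlinear metrics, and suggested that enormous data sets could be analyzed on small quantum computers. For the ordinary Euclidean distance the advantage has disappeared. Tang [2] matched the running time up to a polynomial, using comparable classical access to the data, and classical sketches [3] already use logarithmic memory. One would like a distance of real use in learning for which the exponential advantage can be proved, with no assumption about how the data are loaded.

This paper shows that the Euclidean distance after alignment is such a distance. The simplest case is
$$d(x,y)=\min_s\Big(\sum_i (x_{i-s}-y_i)^2\Big)^{1/2},$$
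with indices taken modulo $N$. Crouch and McGregor [4] gave a classical sketch of size $\tilde O(\sqrt N)$ for it. We prove that $\Omega(\sqrt N)$ bits are necessary, even for an estimate that is off by a polynomial factor, while ${\rm polylog}\,N$ qubits give an estimate that is off by one percent. We then treat every finite symmetry group, and determine its classical cost up to a square.

Exponential savings in streaming memory were first found for problems built for the purpose [5-6]. Kallaugher, Parekh and Voronova [7] found one for maximum directed cut, at an approximation ratio slightly above the classical threshold. Zhao et al. [8] found such savings for classification and dimension reduction from random samples, by accumulating phases as the data arrive. Closest to our problem is Gavinsky's shifted approximate equality [9]. It gives a separation with a constant gap for Hamming distance up to a shift, when the data are added modulo 2. That hard instance does not carry over to ordinary addition, where a few Fourier coefficients reveal the size of random noise. Our separation is for real geometry, and it holds at every approximation factor from $1+\epsilon$ to ${\rm poly}(N)$. We know of no earlier polynomial lower bound for the Euclidean shift distance in integer streams.

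*Data streams and symmetries:*

Two vectors $x,y\in\mathbb Z^N$ start at zero. A stream is a sequence of updates, each adding a nonzero integer to one coordinate of $x$ or $y$. The *weight* of a stream is the sum of the absolute values of its updates, and it is at most a known number $R\ge3$. An algorithm reads the stream once. Its cost is the number of bits and qubits that it keeps from one update to the next.

To compare a vector $u$ with the mean of $v_1,\ldots,v_M$, take $x=Mu$ and $y=\sum_jv_j$, rescaled to be integers. The coordinates of the data vectors are then the updates, and $\log R=O(\log MN)$ for data of logarithmic precision.

Let $\rho$ be an orthogonal representation of a finite group $G$ on $\mathbb R^N$, and define
$$d=d(x,y)=\min_{g\in G}|\rho(g)x-y|.\tag{1}$$
Decompose $\mathbb R^N$ into real irreducible subspaces and keep one subspace $E_\lambda$ of each isomorphism type. Write
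$$E=\bigoplus_\lambda E_\lambda,\qquad D_\lambda=\dim E_\lambda,\qquad D=\dim E.\tag{2}$$
For cyclic shifts the $E_\lambda$ are the spaces of sinusoids of a given frequency, and $D=N$. The notation $\tilde O$ hides factors polylogarithmic in $N$, $R$, $|G|$ and $1/\epsilon$.

*Quantum distance estimation:*

**Theorem 1.** *For every $G$, $\rho$ and $0<\epsilon\le1$, a one-pass quantum algorithm outputs, with probability at least $0.9$, a number $\hat d$ with*
$$d\le\hat d\le(1+\epsilon)d+2/R.$$
*It keeps $O\big(\epsilon^{-3}\log^2(2|G|)\log R\,\log(\epsilon^{-1}\log R)\big)$ qubits and $\tilde O(\epsilon^{-4})$ classical bits. If $G$ permutes coordinates, the term $2/R$ can be dropped. For cyclic shifts, each update takes $\tilde O({\rm poly}(1/\epsilon))$ gates and the final measurement takes $\tilde O(N\,{\rm poly}(1/\epsilon))$ gates, with $\tilde O({\rm poly}(1/\epsilon))$ workspace.*

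Storing a vector in amplitudes, as in [1], gives an error proportional to the lengths of the vectors. This can be far larger than the distance between them. We store the data in phases instead. The phases are random Fourier features [10], taken over a whole group orbit as in [11]. There are $|G|$ of them, but they fit in $\log|G|$ qubits, and a symmetry merely permutes them.

To minimize over $g$ we use the quantum OR lemma of Harrow, Lin and Montanaro [12], who applied it to isomorphism testing. Given projectors $T_1,\ldots,T_n$ and $\gamma<1/2$, it provides a test on one copy of a state $\sigma$ with two properties. If some ${\rm tr}\,T_j\sigma\ge1-\gamma$, the test accepts with probability at least $(1-\gamma)^2/7$. If all ${\rm tr}\,T_j\sigma\le\gamma$, it accepts with probability at most $4n\gamma$. It uses $O(n)$ controlled applications of the measurements and $O(\log n)$ extra qubits.

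*Proof.* First we construct a random vector $w$ with a short description. Let $H$ be an $\ell\times N$ matrix with entries $\pm\ell^{-1/2}$. Its rows are independent, and the signs within a row are four-wise independent. Let $\zeta\in\mathbb R^\ell$ be a standard Gaussian vector, and put $w=H^T\zeta$.

For $z\ne0$, the ratio $X=|Hz|^2/|z|^2$ has mean 1 and variance at most $2/\ell$ [3]. Averaging over $\zeta$ gives $\mathbb E\cos\langle w,z\rangle=\mathbb E\,e^{-X|z|^2/2}$. For $s\ge0$ and $X\ge1/2$ we have $|e^{-sX}-e^{-s}|\le|X-1|$, and $\Pr[X<1/2]\le8/\ell$. Thus some $\ell=O(\epsilon^{-2})$ gives
$$\big|\mathbb E\cos\langle w,z\rangle-e^{-|z|^2/2}\big|\le8/\ell+\sqrt{2/\ell}\le\epsilon/100.\tag{3}$$
We use (3) only for $|z|\le2R^2$. Truncating and rounding the entries of $\zeta$ to $O(\log(NR/\epsilon))$ bits then raises the error to at most $\epsilon/50$. So $w$ is specified by a seed of $O(\epsilon^{-2}\log(NR/\epsilon))$ bits.

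Fix a scale $r\ge1/R$. The algorithm maintains the state
$$|\Phi\rangle=\frac1{\sqrt{2|G|}}\sum_{h\in G}\Big(e^{i\langle\rho(h)w,x\rangle/r}|0,h\rangle+e^{i\langle\rho(h)w,y\rangle/r}|1,h\rangle\Big).\tag{4}$$
Initially this is the uniform superposition. When $\Delta$ is added to $x_j$, multiply $|0,h\rangle$ by $e^{i\Delta(\rho(h)w)_j/r}$. Updates to $y$ act on $|1,h\rangle$ in the same way.

Let $O_g$ exchange $|0,h\rangle$ with $|1,gh\rangle$ for every $h$. It is an observable with eigenvalues $\pm1$. Since $\rho(g)$ is orthogonal,
$$\langle\Phi|O_g|\Phi\rangle=\frac1{|G|}\sum_h\cos\frac{\langle\rho(gh)w,\;y-\rho(g)x\rangle}{r}.$$
Let $\sigma_r$ be the average of $|\Phi\rangle\langle\Phi|$ over the seed. By (3),
$$\Big|{\rm tr}\,O_g\sigma_r-e^{-|\rho(g)x-y|^2/2r^2}\Big|\le\epsilon/50.\tag{5}$$

We can now distinguish $d\le r$ from $d\ge(1+\epsilon)r$. Because $e^{-1/2}-e^{-(1+\epsilon)^2/2}\ge0.38\epsilon$, there is a threshold with the following property. In the first case some ${\rm tr}\,O_g\sigma_r$ exceeds it by at least $\epsilon/6$. In the second case every one falls short of it by at least $\epsilon/6$.

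Keep $k=\lceil72\epsilon^{-2}\ln(1000|G|)\rceil$ registers (4) with independent seeds, so that their joint state is $\sigma_r^{\otimes k}$. Let $T_g$ project onto the event that the average of the $k$ outcomes of $O_g$ exceeds the threshold. By Hoeffding's inequality, the OR lemma applies with $\gamma=1/(1000|G|)$. Its test accepts with probability at least $1/8$ in the first case and at most $1/250$ in the second.

Do this in parallel for the $J=O(\epsilon^{-1}\log R)$ scales $r=(1+\epsilon)^j/R$, from $j=0$ until $r\ge2R$. Repeat each test $O(\log J)$ times with independent seeds, so that all scales are decided correctly with probability $0.9$. Different scales may share seeds, because we only take a union bound over them.

If $r$ is the smallest accepted scale, then $d<(1+\epsilon)r$ and $r\le\max\{1/R,(1+\epsilon)d\}$. Output $(1+\epsilon)r$. Running the algorithm with $\epsilon/3$ in place of $\epsilon$ gives the stated accuracy and memory. For a permutation action, $d$ is either zero or at least 1, so any output below 1 can be replaced by zero.

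For cyclic shifts, $(\rho(h)w)_j=w_{j-h}$ is computed from the seed by a small reversible circuit, and $O_g$ is a bit flip combined with a controlled modular addition. This gives the gate counts. ∎

*Classical memory:*

**Theorem 2.** *There are constants $c>0$ and $D_0$ with the following property. Let $D\ge D_0$ and $A\ge1$. For some $R={\rm poly}(N,|G|,A)$, every randomized one-pass classical algorithm that outputs a number $\hat d$ with*
$$d/A\le\hat d\le A(d+1),$$
*with probability at least $2/3$ on every stream of weight at most $R$, keeps at least $c\sqrt D$ bits.*

*This holds even if all of $x$ arrives before $y$, and even if random bits are free. If $G$ permutes coordinates, it holds even if all updates are positive.*

The proof is in the supplementary material. For shifts, the idea is as follows. The vector $y$ is built from many random pieces and ends up close to a shift of $x$, possibly with one faint sinusoid added. After so many pieces, a small memory retains precise information about only a few linear functions of $y$. If these functions are concentrated on a few frequencies, they miss the sinusoid. If they are spread over many frequencies, each shift turns them into quite different functions of $x$, and the memory cannot have retained most of those.

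The lower bound is never far from the truth.

**Theorem 3.** *A classical one-pass algorithm achieves the accuracy of Theorem 1 with $\tilde O\big(\epsilon^{-2}\min\{D,\sqrt{|G|}\}\big)$ bits.*

*Proof.* Identify each irreducible summand of $\mathbb R^N$ with its representative $E_\lambda$ by an isometry that commutes with $G$. Write the components of a vector $z$ as $z_{\lambda,j}\in E_\lambda$. With four-wise independent signs $s_{\lambda,j}$, the map
$$z\mapsto\Big(\sum_js_{\lambda,j}z_{\lambda,j}\Big)_\lambda\in E$$
commutes with $G$. The squared length of the image has mean $|z|^2$ and variance at most $2|z|^4$. Store $O(\epsilon^{-2}\log 2|G|)$ independent images of $x$ and $y$. A median of means then estimates all the numbers $|\rho(g)x-y|$ at once.

The second bound follows the idea of [4]. Random sets $G_1,G_2$ of size $O(\sqrt{|G|\log2|G|})$ satisfy $G_2G_1^{-1}=G$ with positive probability. Using one sketch from [3] with failure probability $1/(10|G|)$, store the sketches of $\rho(g_1)^{-1}x$ and $\rho(g_2)^{-1}y$ for all $g_1\in G_1$ and $g_2\in G_2$. For $g=g_2g_1^{-1}$, the difference of these two vectors has length $|\rho(g)x-y|$. In both constructions logarithmically many bits per stored number suffice. ∎

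*Supervised and unsupervised clustering:*

Suppose that a vector $u$ is followed by two labelled clusters of $M$ vectors each. We are to assign $u$ to the cluster whose mean is nearer to some cyclic shift of $u$.

**Corollary.** *For data of $O(\log MN)$ bits of precision, if the two distances differ by a factor of at least $1+\epsilon$, a quantum computer makes the assignment with memory ${\rm poly}(\log MN,1/\epsilon)$. For any fixed $p>0$ there is an $M={\rm poly}(N)$ for which a classical computer needs $\Omega(\sqrt N)$ bits, even if the distances differ by a factor $N^p$ and the clusters consist of 0/1 vectors.*

The quantum statement follows by applying Theorem 1 to each cluster. The classical statement is proved at the end of the supplementary material.

For unsupervised learning, suppose that $n$ unlabelled signals all receive updates. Applying Theorem 1 to each pair, with $O(\log n)$ repetitions, gives the whole table of aligned distances in memory $\tilde O(n^2\log n)$ for fixed $\epsilon$. The errors are relative, so the table determines a near-optimal solution of $k$-medoids or of minimum-diameter clustering. Classically, estimating the optimal cost takes $\Omega(\sqrt N)$ bits already for $n=2$ and $k=1$.

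*Extension to other symmetries:*

For translations of a periodic grid of $N$ points in any number of dimensions, $D=|G|=N$. The classical cost is therefore $\tilde\Theta(\sqrt N)$ for images and volumes as well.

If $G$ permutes the $N$ coordinates transitively, then $\mathbb R^N$ is a quotient of the regular representation. Each $E_\lambda$ occurs at most $D_\lambda$ times, so $N\le\sum_\lambda D_\lambda^2\le D^2$. Every transitive symmetry thus costs $\Omega(N^{1/4})$ classical bits. The advantage is exponential whenever $\log|G|$ is polylogarithmic in $N$.

The theorems also cover post-processing by the Fourier transform, as considered in [1]. On $\mathbb C^N=\mathbb R^{2N}$, the Fourier transform, the shifts and the modulations generate a group of order at most $4N^3$ with $D\ge N$. Equation (5) lets one choose the post-processing $g$ after the data have gone by. The proof of Theorem 2 applies to this task too, since it allows the algorithm to be told $g$ at the end.

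*Discussion:*

The proposal of [1] was that a few qubits can hold enough of a large data set to classify it by distance. For Euclidean distance a few bits do just as well. Once the comparison includes an alignment, a few qubits still suffice and a few bits do not. Among groups of quasipolynomial size, the classical cost is a power of $N$ exactly when $D$ is.

The saving is in memory, and the quantum algorithm still reads all the data. The lower bound concerns one pass over a worst-case stream, in which the distance is polynomially smaller than the vectors. We have not proved a bound for several passes or for independent random samples. For general groups, closing the gap between $\sqrt D$ and $\min\{D,\sqrt{|G|}\}$ remains open.

&nbsp;

*References:*

[1] S. Lloyd, M. Mohseni, P. Rebentrost, 'Quantum algorithms for supervised and unsupervised machine learning,' arXiv: 1307.0411.

[2] E. Tang, *Phys. Rev. Lett.* **127**, 060503 (2021); arXiv: 1811.00414.

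[3] N. Alon, Y. Matias, M. Szegedy, *J. Comput. Syst. Sci.* **58**, 137 (1999).

[4] M. Crouch, A. McGregor, 'Periodicity and cyclic shifts via linear sketches,' APPROX-RANDOM (2011).

[5] F. Le Gall, 'Exponential separation of quantum and classical online space complexity,' SPAA (2006).

[6] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf, *SIAM J. Comput.* **38**, 1695 (2008).

[7] J. Kallaugher, O. Parekh, N. Voronova, 'Exponential quantum space advantage for approximating maximum directed cut in the streaming model,' STOC (2024).

[8] H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J.R. McClean, H.-Y. Huang, 'Exponential quantum advantage in processing massive classical data,' arXiv: 2604.07639.

[9] D. Gavinsky, 'Entangled simultaneity versus classical interactivity in communication complexity,' STOC (2016).

[10] A. Rahimi, B. Recht, 'Random features for large-scale kernel machines,' NIPS (2007).

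[11] Y. Mroueh, S. Voinea, T. Poggio, 'Learning with group invariant features: a kernel perspective,' NIPS (2015).

[12] A.W. Harrow, C.Y.-Y. Lin, A. Montanaro, 'Sequential measurements, disturbance and property testing,' SODA (2017); arXiv: 1607.03236.

[13] Y. Li, H.L. Nguyen, D.P. Woodruff, 'Turnstile streaming algorithms might as well be linear sketches,' STOC (2014).

[14] K. Hosseini, S. Lovett, G. Yaroslavtsev, 'Optimality of linear sketching under modular updates,' CCC (2019).

[15] C. Jiang, Y. Liu, H. Yu, 'Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams,' preprint (2026).

[16] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, 'Uniform sampling for matrix approximation,' ITCS (2015).

[17] F. Barthe, *Invent. Math.* **134**, 335 (1998).

[18] E.A. Carlen, D. Cordero-Erausquin, *Geom. Funct. Anal.* **19**, 373 (2009).

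&nbsp;

*Supplementary material:*

This supplement proves Theorem 2 and the classical half of the corollary. Write ${\rm TV}$ for the total variation distance between the laws of two random vectors. Write ${\rm KL}(X)$ for the relative entropy of $X$ with respect to the standard Gaussian on the space where $X$ takes its values. Call a random vector *$B$-dense* if its density is at most $e^B$ times the standard Gaussian density. Such a vector has ${\rm KL}\le B$. The letters $C,C_0,C_1$ denote absolute constants.

The first lemma says that a long sum of dense vectors is smooth in all but a few directions. It belongs to the family of reductions from streaming algorithms to linear sketches [13-15], and the proof is a Gaussian version of the Fourier argument of [14].

**Lemma 1.** *Let $D\ge2$, $1\le B\le D$ and $K=\lceil C_0D\ln D\rceil$. Let $b$ be the sum of $K$ independent $B$-dense vectors in $\mathbb R^D$. There is a subspace $L$ of dimension at most $9B$ such that, for every $v\perp L$,*
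$${\rm TV}(b,b+v)\le C|v|+0.01+\Pr\big[|b|>10\sqrt{KD}\big].\tag{S1}$$

*Proof.* Let $f_k$ be the densities of the summands, and put $\hat f_k(\theta)=\int f_k(z)e^{i\langle\theta,z\rangle}dz$. Define
$$\Theta=\Big\{\theta:\ \frac1{K-2}\sum_{k=3}^K|\hat f_k(\theta)|^2\ge\frac12\Big\}.$$
Choose $\theta_1,\ldots,\theta_t\in\Theta$ one at a time, each at distance more than 3 from the span of its predecessors, until this is no longer possible. Let $L$ be their span. Every point of $\Theta$ is within distance 3 of $L$.

To bound $t$, consider
$$X_k(z)=\sum_{j=1}^t{\rm Re}\Big(\overline{\hat f_k(\theta_j)}\,e^{i\langle\theta_j,z\rangle}\Big).$$
For a standard Gaussian $z$, the variable $\langle\theta_j,z\rangle$ has variance more than 9 given the earlier ones. Hence the $j$th term lies in $[-1,1]$ and has conditional mean at most $e^{-9/2}$. Hoeffding's lemma gives
$$\mathbb E\,e^{X_k/2}\le\exp\big(t(e^{-9/2}/2+1/8)\big)\le e^{0.131t}.$$
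By Jensen's inequality and $B$-density,
$$\frac12\sum_j|\hat f_k(\theta_j)|^2=\frac12\int f_kX_k\le\ln\int f_ke^{X_k/2}\le B+0.131t.$$
Averaging over $k\ge3$ gives $t/4\le B+0.131t$, so $t\le9B$.

Let $\mu$ be the density of $b$, so that $\hat\mu=\prod_k\hat f_k$. Outside $\Theta$, the inequality of arithmetic and geometric means gives $\prod_{k\ge3}|\hat f_k|\le2^{1-K/2}$. Also $\int f_k^2\le\sup f_k\le e^B(2\pi)^{-D/2}$. Applying Cauchy-Schwarz and Plancherel to the first two factors shows that $\hat\mu$ is integrable and that
$$(2\pi)^{-D}\int_{\Theta^c}|\hat\mu|\le2^{1-K/2}e^B(2\pi)^{-D/2}.\tag{S2}$$

Fix a real Schwartz function $\varphi$ on the line with $\hat\varphi=1$ on $[-1,1]$. Given $0\ne v\perp L$, put $\kappa=3|v|$ and
$$\nu(z)=\int\mu(z-sv)\,\kappa\varphi(\kappa s)\,ds.$$
Then $\hat\nu(\theta)=\hat\mu(\theta)\hat\varphi(\langle\theta,v\rangle/\kappa)$. On $\Theta$ we have $|\langle\theta,v\rangle|\le\kappa$, so $\hat\nu=\hat\mu$ there. By Fourier inversion, $\sup|\mu-\nu|$ is at most $1+\|\varphi\|_1$ times the right side of (S2).

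The ball $\mathcal B$ of radius $10\sqrt{KD}$ has volume at most $(200\pi eK)^{D/2}$. Therefore
$$2\,{\rm vol}(\mathcal B)\sup|\mu-\nu|\le4(1+\|\varphi\|_1)\,2^{-K/2}e^B(100eK)^{D/2}\le0.01$$
if $C_0$ is large enough. Moreover,
$$\|\nu-\nu(\cdot-v)\|_1\le\int|\varphi(s)-\varphi(s-\kappa)|\,ds\le\kappa\|\varphi'\|_1.$$
Finally, ${\rm TV}(b,b+v)=\int(\mu(z)-\mu(z-v))_+\,dz$. The part of this integral outside $\mathcal B$ is at most $\Pr[b\notin\mathcal B]$. The part inside is at most $\kappa\|\varphi'\|_1+0.01$. ∎

The second lemma shows that any subspace becomes evenly spread over the components $E_\lambda$ once a few of them are damped. It is a block version of the reweighting lemma of [16]. Let $\Pi_\lambda$ project onto $E_\lambda$.

**Lemma 2.** *Let $L\subseteq E$ have dimension $t$, and let $\alpha>0$. There is an operator $W=\sum_\lambda w_\lambda\Pi_\lambda$ with $0\le w_\lambda\le1$ such that the projector $P$ onto $WL$ satisfies*
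$${\rm tr}\,P\Pi_\lambda\le\alpha D_\lambda\ \text{ for all }\lambda,\qquad\sum_{\lambda:\,w_\lambda<1}D_\lambda\le t/\alpha.\tag{S3}$$

*Proof.* For $t=0$ take $W=I$. Otherwise let $V:\mathbb R^t\to E$ be an isometry onto $L$. For $\kappa>0$, minimize
$$F(s)=\ln\det(\kappa I+V^TW^2V)+\alpha\sum_\lambda D_\lambda s_\lambda,\qquad W=\sum_\lambda e^{-s_\lambda/2}\Pi_\lambda,$$
over all $s_\lambda\ge0$. The first term is at least $t\ln\kappa$, so a minimum exists.

Put $Y=WV(\kappa I+V^TW^2V)^{-1}V^TW$. Then $0\preceq Y\preceq I$, ${\rm tr}\,Y\le t$, and
$$\partial F/\partial s_\lambda=\alpha D_\lambda-{\rm tr}\,Y\Pi_\lambda.$$
At a minimum this derivative is nonnegative, and it vanishes when $s_\lambda>0$. This proves (S3) with $Y$ in place of $P$.

Now let $\kappa\to0$ along a sequence on which $W$ and $Y$ converge and the set $\{\lambda:s_\lambda>0\}$ is constant. The operator $(I-Y)WV=\kappa WV(\kappa I+V^TW^2V)^{-1}$ has norm at most $\sqrt\kappa/2$. In the limit, $Y$ is positive semidefinite and fixes $WL$ pointwise. Hence $Y\succeq P$, and (S3) follows. ∎

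The third lemma handles the vector $x$, about which the algorithm may keep arbitrary nonlinear information. It uses the geometric Brascamp-Lieb inequality [17] in its dual entropy form [18]: if orthogonal projectors $P_j$ and numbers $c_j\ge0$ satisfy $\sum_jc_jP_j=I$, then every random vector $X$ satisfies
$$\sum_jc_j\,{\rm KL}(P_jX)\le{\rm KL}(X).\tag{S4}$$
The same holds if $\sum_jc_jP_j\preceq I$, since rank-one projectors can be added to reach equality.

**Lemma 3.** *Let $\xi\in E$ be $B$-dense, and let $Q$ project onto a subspace $L\subseteq E$ of dimension $t$. Fix vectors $\delta_\lambda\in E_\lambda$ of length $\eta$. Choose $g\in G$ uniformly, and independently choose $\lambda$ with probability $D_\lambda/D$. Then for every $\alpha>0$,*
$$\mathbb E_{g,\lambda}\,{\rm TV}\big(Q\rho(g)\xi,\ Q\rho(g)(\xi+\delta_\lambda)\big)\le\frac t{\alpha D}+\sqrt{2\alpha B}+\eta.\tag{S5}$$

*Proof.* Take $W$ and $P$ from Lemma 2. Since $W$ commutes with $G$, the operator $P_g=\rho(g)^{-1}P\rho(g)$ projects onto $W\rho(g)^{-1}L$.

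The average of $P_g$ is symmetric and commutes with $G$. The $E_\lambda$ are irreducible and pairwise non-isomorphic, so by Schur's lemma this average preserves each of them. Being symmetric, it is a scalar on each. Thus
$$\mathbb E_gP_g=\sum_\lambda\frac{{\rm tr}\,P\Pi_\lambda}{D_\lambda}\Pi_\lambda\preceq\alpha I.\tag{S6}$$

Let $W'=(I-W^2)^{1/2}$, and let $\chi$ be an independent standard Gaussian in $E$. Define
$$\xi'=W\xi+W'\chi,\qquad\xi''=W'\xi-W\chi.$$
This is an orthogonal change of variables. So $(\xi',\xi'')$ is $B$-dense, and $\xi=W\xi'+W'\xi''$. By the chain rule, the relative entropy of $\xi'$ given $\xi''$ averages to at most $B$.

Apply (S4) to each conditional law, with weights $1/(\alpha|G|)$, as (S6) allows. This gives
$$\mathbb E_g\,\mathbb E_{\xi''}\,{\rm KL}(P_g\xi'\mid\xi'')\le\alpha B.$$
By Pinsker's and Jensen's inequalities, the pair $(P_g\xi',\xi'')$ is within $\sqrt{\alpha B/2}$ in total variation, on average over $g$, of a pair whose first member is a standard Gaussian independent of $\xi''$. Translating a standard Gaussian by a vector of length at most $\eta$ moves its law by at most $\eta$. Hence replacing $\xi'$ by $\xi'+\delta_\lambda$ moves the law of $(P_g\xi',\xi'')$ by at most $\sqrt{2\alpha B}+\eta$ on average.

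For $z\in L$,
$$\langle z,\rho(g)\xi\rangle=\langle W\rho(g)^{-1}z,\xi'\rangle+\langle W'\rho(g)^{-1}z,\xi''\rangle.$$
So $Q\rho(g)\xi$ is a function of $(P_g\xi',\xi'')$. If $w_\lambda=1$, adding $\delta_\lambda$ to $\xi'$ adds exactly $\delta_\lambda$ to $\xi$. The remaining $\lambda$ have total probability at most $t/(\alpha D)$. ∎

*Proof of Theorem 2.* Suppose that an algorithm keeps $S<c\sqrt D$ bits. Take $K$ from Lemma 1 and set
$$B=S\ln2+\ln(100(K+1)).$$
If $D_0$ is large in terms of $c$, then $1\le B\le2c\sqrt D$. Define four scales,
$$r_0=(K+2)\sqrt N,\qquad\tau=4A^2r_0,\qquad\Lambda=100\tau|G|^2,\qquad\Lambda'=C_1\Lambda\sqrt D.$$

Choose the following independently:

- a Gaussian vector $a\in E$ with covariance $\Lambda^2I$;
- Gaussian vectors $b_1,\ldots,b_K\in E$ with covariance $\Lambda'^2I$;
- a uniform element $g\in G$;
- an index $\lambda$ with probability $D_\lambda/D$.

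Let $\delta$ be a fixed vector of length $\tau$ in $E_\lambda$, and let $b=\sum_kb_k$. For $\beta\in\{0,1\}$, put
$$z_\beta=\rho(g)(a+\beta\delta)-b.\tag{S7}$$
Write $[\cdot]$ for rounding to the nearest point of $\mathbb Z^N$. The stream first sets $x=[a]$, and then adds $[b_1],\ldots,[b_K],[z_\beta]$ to $y$. For a suitable $R={\rm poly}(N,|G|,A)$, its weight is at most $R$ with probability at least $0.99$. On other streams, extend the algorithm's transitions arbitrarily within its $S$ bits.

We first show that the distance reveals $\beta$. For every $h\in G$, up to a rounding error of length at most $r_0$,
$$\rho(h)x-y=(\rho(h)-\rho(g))a-\beta\rho(g)\delta.\tag{S8}$$
If $\beta=0$, taking $h=g$ gives $d\le r_0$, so a correct output is at most $2Ar_0$.

Now let $\beta=1$. If $\rho(h)=\rho(g)$ on $E$, the right side of (S8) has length $\tau$. Otherwise $\rho(g^{-1}h)$ has an eigenvalue on $E$ that is a nontrivial $|G|$th root of unity. In that case $\rho(h)-\rho(g)$ has norm at least $2\sin(\pi/|G|)\ge4/|G|$ on $E$. The component of $(\rho(h)-\rho(g))a$ along some unit vector is then Gaussian with standard deviation at least $4\Lambda/|G|$. It follows that
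$$\Pr\big[|(\rho(h)-\rho(g))a|\le2\tau\big]\le\tau|G|/\Lambda.\tag{S9}$$
By a union bound over $h$, with probability at least $0.99$ we have $d\ge\tau-r_0\ge3A^2r_0$. A correct output is then at least $3Ar_0$.

The probabilities of the event $\hat d\le2Ar_0$ under $\beta=0$ and $\beta=1$ therefore differ by at least $(2/3-0.01)-(1/3+0.02)>0.3$. Fix the algorithm's random bits so that this remains true.

We next show that the memory cannot reveal $\beta$. Let $m_0$ be the memory state after $[a]$, and let $m_k$ be the state after $[b_k]$. The list $m=(m_0,\ldots,m_K)$ is independent of $g$ and $\lambda$ and does not depend on $\beta$. The output is a function of $m_K$ and $z_\beta$. Hence
$$\mathbb E_{m,g,\lambda}\,{\rm TV}(z_0,z_1\mid m,g,\lambda)>0.3.\tag{S10}$$

Fixing $m$ restricts each of $a,b_1,\ldots,b_K$ separately to the set of values that cause the recorded transition. These vectors therefore remain independent given $m$. Call $m$ *good* if each of these $K+1$ sets has Gaussian probability at least $e^{-B}$. Each transition has at most $2^S$ possible results, so $m$ fails to be good with probability at most $(K+1)2^Se^{-B}=0.01$.

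Given a good $m$, the vectors $a/\Lambda$ and $b_k/\Lambda'$ are $B$-dense. Let $L$ be the subspace that Lemma 1 gives for $b/\Lambda'$, and let $Q$ project onto it. It depends only on $m$. Define
$$z'_\beta=Q\rho(g)(a+\beta\delta)-b.$$

For fixed $a$, the vectors $z_\beta$ and $z'_\beta$ differ by a translation perpendicular to $L$ of length at most $|a|+\tau$. Apply (S1), and average over $a$ and over the good lists $m$. Without conditioning, $\mathbb E|a|\le\Lambda\sqrt D$, and Markov's inequality gives $\Pr[|b|>10\Lambda'\sqrt{KD}]\le0.01$. For each $\beta$, the good lists thus contribute at most
$$C(\Lambda\sqrt D+\tau)/\Lambda'+0.02\le0.03$$
to the average of ${\rm TV}(z_\beta,z'_\beta)$, provided that $C_1$ is large enough.

Since $b$ is independent of $a$ given $m$,
$${\rm TV}(z'_0,z'_1)\le{\rm TV}\big(Q\rho(g)a,\ Q\rho(g)(a+\delta)\big).$$
Apply Lemma 3 to $\xi=a/\Lambda$, with $\alpha=10^{-4}/B$ and $\eta=\tau/\Lambda\le0.01$. For every good $m$, the right side averages to at most
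$$9\cdot10^4B^2/D+0.015+0.01\le0.035,$$
provided that $c$ is small enough.

By the triangle inequality, the left side of (S10) is at most $0.01+2(0.03)+0.035=0.105$. This contradiction proves the lower bound.

It remains to make the updates positive when $G$ permutes coordinates. Take an integer $R_0\ge\tau$, polynomial in $N$, $|G|$ and $A$, that bounds all entries of the rounded vectors with probability at least $0.99$. Add $R_0$ to every entry of each of the $K+1$ vectors sent to $y$, and add $(K+1)R_0$ to every entry of $x$. Constant vectors are fixed by $G$, so no distance changes, and the argument above is unaffected. ∎

*Proof of the classical half of the corollary.* Use the positive stream just constructed, with $G$ the cyclic shifts and $A=N^p$. Introduce a third vector $y'=x+\tau'e_1$, where $\tau'=\lceil Ar_0\rceil$ and $e_1$ is the first coordinate vector. Send $y'$ immediately after $x$, and let $m_0$ be the memory state after both. It is still a function of $a$ alone, so the upper bound $0.105$ is unchanged.

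Apply (S9) with the identity in place of $g$. With probability at least $0.99$, every nontrivial shift moves $x$ by at least $2\tau-\sqrt N\ge2\tau'$, and then $d(x,y')=\tau'$. If $\beta=0$, we have $d(x,y)\le r_0\le\tau'/A$. If $\beta=1$, we have $d(x,y)\ge3A^2r_0\ge A\tau'$ with probability at least $0.99$. An algorithm that picks the nearer of $y$ and $y'$ with probability $2/3$ would thus distinguish the two values of $\beta$ with advantage at least $1/3-0.05$. This exceeds $0.105$.

Finally, let $M=2R_0(K+1)$. Each vector added to $y$ has integer entries between $0$ and $2R_0$, so it is a sum of $2R_0$ vectors with entries 0 or 1. The entries of $y'$ lie between $0$ and $M$, so $y'$ is a sum of $M$ such vectors. With $u=x/M$, the stream is an instance of cluster assignment with two clusters of $M={\rm poly}(N)$ binary vectors. ∎
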